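\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sd}{\succeq_{\mathrm{sd}}}

\title{Filling Empty Seats with Smart Lotteries:\\ A Tight Euler--Gompertz Bound under Ex-post Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smart lottery replaces a school choice lottery by one that every student weakly prefers in the stochastic dominance sense. Unlike a Pareto-improvement made after the draw, it can increase the number of students who get a school. We determine by how much. If the initial lottery is ex-post stable, or merely ex-post non-wasteful, the expected number of placed students grows by a factor less than $1/\delta=1.6768\ldots$, where $\delta=\int_0^\infty e^{-x}/(1+x)\,dx$ is the Euler--Gompertz constant. This is best possible, even if the improvement must be ex-post stable. The bound is approached by Deferred Acceptance averaged over suitably chosen tie-breakings. It is also approached by Top Trading Cycles with an exactly uniform lottery: in some markets with two priority classes, that mechanism places fewer than $60\%$ of the students in every draw, while a dominating ex-post stable lottery places almost all of them. We find the exact factor for lotteries with $K$ equally likely outcomes, for every $K$, and show that the factor with $m$ schools is $1/\delta-\Theta(1/\log m)$. For Deferred Acceptance with lottery numbers that are independent across students, the worst-case factor is at least $8/7$ and strictly less than $1/\delta$. Its exact value remains open.
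\end{abstract}

\section{Introduction}

We study school choice with coarse priorities and incomplete preference lists. Ties are usually broken at random, after which a rule such as Deferred Acceptance (DA)~\cite{GS} or Top Trading Cycles (TTC)~\cite{AS} selects a matching. The outcome is \emph{non-wasteful}: no student prefers a school with an empty seat to her own assignment. Still, some seats may be empty while some students have no school.

Aziz, Bir\'o, Cs\'aji and Demeulemeester~\cite{ABCD} propose to improve the lottery before it is drawn. Their mechanism, PIRMES (Pareto-Improving Random Matchings under Ex-post Stability), accepts any random matching $p$. It returns a lottery over stable matchings that stochastically dominates $p$ and has minimum average rank. They prove that the associated decision problem is coNP-complete, and they measure the gains experimentally.

One of these gains is unavailable to methods that work after the draw. A Pareto-improvement of a non-wasteful matching places exactly the same students~\cite{EE,Erdil}. Accordingly, on the Ghent data of 2023 in~\cite{ABCD}, DA, stable improvement cycles~\cite{EE} and Efficiency-Adjusted DA (EADA)~\cite{Kesten} all leave $224.44$ students unplaced on average. PIRMES lowers this to $222.73$, which accounts for most of its reported gain in average rank. We ask how large this effect can be: \emph{how many more students can a smart lottery place, without making anyone worse off ex-ante?}

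\begin{example}\label{ex:basic}
There are four students and no priorities. School $s_0$ has two seats, and $s_1,s_2$ have one each. The lists are
\[
1,2:\ s_0\succ s_1,\qquad\qquad 3,4:\ s_0\succ s_2 .
\]
A fair coin selects the tie-breaking order $(1,2,3,4)$ or $(3,4,1,2)$, and DA returns
\[
\{(1,s_0),(2,s_0),(3,s_2)\}\quad\text{or}\quad\{(3,s_0),(4,s_0),(1,s_1)\}.
\]
Both matchings are Pareto-efficient and place three students. Suppose that the coin instead selects
\[
\{(1,s_0),(2,s_1),(3,s_0),(4,s_2)\}\quad\text{or}\quad\{(1,s_1),(2,s_0),(3,s_2),(4,s_0)\}.
\]
Each student keeps probability $1/2$ of her first choice, and all four are now placed. The gain is a factor of $4/3$.
\end{example}

A non-wasteful matching is maximal, so the factor is at most $2$. We know of no better general bound in the literature. The correct value turns out to be the reciprocal of the Euler--Gompertz constant
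\[
\delta=\int_0^\infty\frac{e^{-x}}{1+x}\,dx=0.596347\ldots
\]

\subsection*{Contributions}

\paragraph{The exact limit}
No stochastic improvement of an ex-post non-wasteful lottery multiplies the expected number of placed students by $1/\delta$ or more (Theorem~\ref{thm:upper}). This holds for all capacities and priorities, and the improvement need not be stable.

In practice PIRMES starts from the average of the DA outcomes for finitely many tie-breakings. For $K$ equally likely non-wasteful matchings, we find the exact worst-case factor $1/\delta_K$ (Theorem~\ref{thm:K}).
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$K$ & $1$ & $2$ & $3$ & $4$ & $10$ & $\to\infty$\\
$1/\delta_K$ & $1$ & $4/3$ & $45/31$ & $80/53$ & $1.610\ldots$ & $1.676\ldots$\\
\bottomrule
\end{tabular}
\end{center}
PIRMES attains each of these factors when it starts from DA with $K$ suitably chosen tie-breakings. Hence its largest possible gain in placements cannot be increased by changing its objective or by giving up stability.

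\paragraph{Uniform tie-breaking}
The limit is also approached by a standard mechanism with a standard lottery. There are markets with unit capacities and two priority classes in which TTC with uniform tie-breaking places at most a fraction $\delta+\varepsilon$ of the students, while PIRMES applied to it places at least a fraction $1-\varepsilon$ (Theorem~\ref{thm:ttc}). Here TTC is the original version of~\cite{AS}, in which schools rank all students. The proof shows that, up to a vanishing fraction of the market, a single tie lets TTC reproduce any uniform lottery over non-wasteful matchings.

DA behaves differently. If the students' lottery numbers are independent, its worst-case factor over all priority structures is at least $8/7$ and strictly below $1/\delta$ (Theorem~\ref{thm:da}). The gap that we prove is numerically very small, and we do not determine the exact factor. It does show that, by this worst-case measure, the ex-post efficient mechanism wastes more than the stable one.

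\paragraph{The number of schools}
With $m$ schools of arbitrary capacities, the worst-case factor over ex-post non-wasteful lotteries is $1/\delta-\Theta(1/\log m)$ (Theorem~\ref{thm:m}). Our extremal markets are large, and this shows that they have to be.

\section{Related Work}

Bogomolnaia and Moulin~\cite{BM01} showed that Random Serial Dictatorship (RSD) can be stochastically dominated. Erdil~\cite{Erdil} observed that RSD wastes objects ex-ante, so that a dominating lottery can place more agents. This is the phenomenon that we quantify. Martini~\cite{Martini} proved that some waste is unavoidable under strategy-proofness and equal treatment of equals.

The closest quantitative work is by Basteck and Ehlers~\cite{BE}. For classes of strategy-proof and fair mechanisms, they prove lower bounds of $1/6$ on the waste at one agent-object pair and $1/4$ on the waste at one object. RSD matches both bounds with three objects. They also define aggregate waste, through object-by-object domination, and note that it grows without bound under replication. Theorems~\ref{thm:upper} and~\ref{thm:K} show that over all ex-post efficient lotteries, with no incentive or fairness axiom, the supremum of aggregate waste per agent is exactly $1-\delta$.

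Another line of work compares particular mechanisms with a maximum matching. Without priorities, RSD~\cite{BCK,KMRZ} and Probabilistic Serial~\cite{BM15} place at least a fraction $1-1/e$ of the maximum in expectation. For RSD this is stronger than our upper bounds. Theorem~\ref{thm:upper} assumes nothing about how the lottery is generated. In that generality the comparison with a maximum matching gives only $1/2$, and the dominance requirement raises it to $\delta$.

Without priorities, TTC with uniform tie-breaking is equivalent to RSD~\cite{PS}. Che and Tercieux~\cite{CT} show that priorities become asymptotically irrelevant to TTC in a canonical large market. Since $\delta<1-1/e$, Theorem~\ref{thm:ttc} shows that two priority classes can make TTC more wasteful than RSD ever is.

Following~\cite{ABCD}, Okumura~\cite{Okumura} constructs ex-ante stable lotteries that treat equals equally and are constrained-efficient. Cs\'aji and Pej\'o~\cite{CP} improve RSD by correlating its draws, while preserving the distribution of the set of placed agents. Our question is different from both.

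Several of our tools are standard. Splitting schools into seats is classical~\cite{RS}. Inequality~\eqref{eq:frac} below is the fractional stability constraint~\cite{RRV,AK} for an indifferent school. Choosing dual prices through a differential equation is familiar from online matching~\cite{DJK}. The appendix uses the Efron--Stein inequality~\cite{BLM} and the exponential potential of the multiplicative weights method~\cite{AHK}.

\section{Preliminaries}\label{sec:prelim}

A market has a set $N$ of $n$ students and a set $S$ of schools. Student $i$ has a strict order $\succ_i$ over the schools that she lists, all of which she prefers to being unplaced. School $s$ has a capacity $c[s]\ge1$ and a weak priority order over the students. A \emph{matching} $M$ gives each student at most one listed school $M(i)$ and respects the capacities. It is \emph{non-wasteful} if every school that some student $i$ prefers to $M(i)$ is full. It is \emph{weakly stable} if, in addition, no such school holds a student of strictly lower priority than $i$. The two notions coincide if each school is indifferent among the students who list it.

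A \emph{random matching} $p$ is a convex combination of matchings, and $p(i,s)$ is the probability that $i$ gets $s$. By the Birkhoff--von Neumann theorem, every nonnegative vector on the listed pairs with student sums at most $1$ and school sums at most $c[s]$ is a random matching. We call $p$ \emph{ex-post non-wasteful} (\emph{ex-post stable}) if it is a convex combination of non-wasteful (weakly stable) matchings. Its \emph{size} $|p|=\sum_{i,s}p(i,s)$ is the expected number of placed students. We assume that some student lists a school, so ex-post non-wasteful random matchings have positive size.

Let $p(i,\succ s)$ and $p(i,\succeq s)$ be the probabilities that $i$ gets a school better than $s$, and at least as good as $s$. We write $q\sd p$ if $q(i,\succeq s)\ge p(i,\succeq s)$ for all listed pairs.

\subsection{The Mechanisms}

Given an ex-post stable $p$, PIRMES returns an ex-post stable $q\sd p$ of minimum expected total rank. As in~\cite{ABCD}, being unplaced has rank $|S|+1$.

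Uniform tie-breaking refines the priorities by a uniformly random order of the students. This is either one order for all schools (\emph{single}) or an independent order for each school (\emph{multiple}). DA is student-proposing. Without priorities, DA with a single order is serial dictatorship: the students in turn take their best available school.

We need TTC~\cite{AS} only for unit capacities. After ties are broken, each remaining school points to its highest-priority remaining student, whether or not she lists it. Each remaining student points to her best remaining school, and leaves unplaced if there is none. A cycle is \emph{cleared} by giving each of its students the school she points to and removing its members. A cycle persists until it is cleared, and the outcome is well known to be independent of the order of these operations. The outcome is Pareto-efficient, and hence non-wasteful.

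\subsection{Seats and Quantiles}

Let $p=\sum_l\lambda_lM_l$, with each $M_l$ non-wasteful. In the \emph{seat market}, each school $s$ is replaced by seats $s^1,\dots,s^{c[s]}$ of capacity one, which its applicants rank consecutively in this order. In each $M_l$, we put the students of $s$ into its first seats in any fixed way. The resulting matchings are non-wasteful. Let $p'$ be their combination with weights $\lambda_l$.

\begin{lemma}\label{lem:seats}
If $q\sd p$, then there is a random matching $q'\sd p'$ in the seat market with $\sum_r q'(i,s^r)=q(i,s)$ for all $i,s$. If $q\ge p$ entrywise, we may take $q'\ge p'$ entrywise.
\end{lemma}
\begin{proof}
For each pair $(i,s)$, give $i$ the best part, of total mass $\min\{p(i,s),q(i,s)\}$, of her $p'$-shares in the seats of $s$. Then distribute the remaining amounts $\max\{q(i,s)-p(i,s),0\}$ over the unused capacity of these seats. This is possible because $\sum_iq(i,s)\le c[s]$. Now
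\[
q'(i,\succeq s^r)\ \ge\ q(i,\succ s)+\min\Big\{q(i,s),\ \sum_{r'\le r}p'(i,s^{r'})\Big\}\ \ge\ p'(i,\succeq s^r),
\]
since $q(i,\succeq s)\ge p(i,\succeq s)$ and $q(i,\succ s)\ge p(i,\succ s)$. The last assertion is clear from the construction.
\end{proof}

For upper bounds we work in the seat market and write $p,q$ for $p',q'$. Let $a_i\le b_i$ be the probabilities that $i$ is placed under $p$ and under $q$. Let $q(s)=\sum_iq(i,s)$, and let $\theta_s=1-\sum_ip(i,s)$ be the probability that seat $s$ is empty under $p$.

For $0\le u<a_i$, the seat of $i$ \emph{at quantile $u$} under $p$ is the seat $s=s_i(u)$ with $p(i,\succ s)\le u<p(i,\succeq s)$. Put $\theta_i(u)=\theta_{s_i(u)}$. For $0\le u<b_i$, put $\theta'_i(u)=\theta_s$, where $s$ is the seat of $i$ at quantile $u$ under $q$. Both functions record vacancy probabilities under $p$.

\begin{lemma}\label{lem:quant}
We have $\theta_i(u)\le u$ and $\theta'_i(u)\le\min\{u,a_i\}$. Moreover, for any function $\psi$ on $[0,1]$ and $\varphi(u)=(1-u)\psi(u)$,
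\begin{equation}\label{eq:count}
\sum_i\int_0^{a_i}\psi(\theta_i(u))\,du-\sum_i\int_0^{b_i}\varphi(\theta'_i(u))\,du=\sum_s\varphi(\theta_s)\,(1-q(s)).
\end{equation}
\end{lemma}
\begin{proof}
Whenever a seat $s$ listed by $i$ is empty, $i$ has a better seat. Hence
\begin{equation}\label{eq:frac}
\theta_s\le p(i,\succ s).
\end{equation}
As $p(i,\succ s)\le\min\{q(i,\succ s),a_i\}$, both inequalities follow. The two sums on the left of~\eqref{eq:count} equal $\sum_s(1-\theta_s)\psi(\theta_s)=\sum_s\varphi(\theta_s)$ and $\sum_sq(s)\varphi(\theta_s)$.
\end{proof}

\section{Theoretical Results}\label{sec:theory}

We first prove the general upper bound and then construct markets that approach it. The proofs of Theorems~\ref{thm:da} and~\ref{thm:m} are in Appendix~\ref{app:proofs}.

\subsection{The Upper Bound}

The idea is to give each seat a price $\varphi(\theta_s)$ that decreases with its vacancy probability. Dominance forces $q$ to use expensive seats, while the total price of all seats is limited by the size of $p$.

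\begin{theorem}\label{thm:upper}
If $p$ is ex-post non-wasteful and $q\sd p$, then $|q|<|p|/\delta$.
\end{theorem}
\begin{proof}
For $u\in[0,1]$ let
\[
\psi(u)=\int_0^\infty\frac{e^{-x}}{1+(1-u)x}\,dx,\qquad \varphi(u)=(1-u)\psi(u).
\]
Then $\psi(0)=\varphi(0)=\delta$, and
\[
\psi'(u)=\int_0^\infty\frac{xe^{-x}}{(1+(1-u)x)^2}\,dx,\qquad
-\varphi'(u)=\int_0^\infty\frac{e^{-x}}{(1+(1-u)x)^2}\,dx .
\]
Integration by parts in the definition of $\psi$ gives $\psi(u)=1+(1-u)\varphi'(u)$. In particular, $-\varphi'(0)=1-\delta$ and $\psi'(0)=\varphi'(0)+\psi(0)=2\delta-1$. Both integrals in the last display increase with $u$ to the value $1$, so
\begin{equation}\label{eq:slopes}
\tfrac16<\psi'\le1,\qquad \tfrac16<-\varphi'\le1 .
\end{equation}
We also have
\begin{equation}\label{eq:ode}
\int_0^a(\psi-\varphi)(u)\,du=a-\delta+(1-a)\varphi(a),
\end{equation}
because both sides vanish at $a=0$ and have the same derivative.

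Let $\Delta=|p|-\delta|q|$. We claim that
\begin{align}
\Delta={}&\sum_s\varphi(\theta_s)(1-q(s))+\sum_i\int_0^{a_i}\big[\psi(u)-\psi(\theta_i(u))\big]\,du\notag\\
&+\sum_i\int_0^{b_i}\big[\varphi(\theta'_i(u))-\varphi(\min\{u,a_i\})\big]\,du+\sum_i(1-b_i)\big(\delta-\varphi(a_i)\big).\label{eq:identity}
\end{align}
The terms that involve vacancy probabilities cancel by~\eqref{eq:count}. By~\eqref{eq:ode}, what remains for student $i$ is
\[
\int_0^{a_i}(\psi-\varphi)(u)\,du-(b_i-a_i)\varphi(a_i)+(1-b_i)(\delta-\varphi(a_i))=a_i-\delta b_i .
\]
This proves the claim. All four sums in~\eqref{eq:identity} are nonnegative, by Lemma~\ref{lem:quant} and~\eqref{eq:slopes}. Define
\[
C=\sum_i(1-b_i)a_i,\qquad D_i=\int_0^{a_i}(u-\theta_i(u))\,du,\qquad D=\sum_iD_i .
\]
Then
\begin{equation}\label{eq:slack}
C+D\le6\Delta\qquad\text{and}\qquad D\ge\tfrac12\sum_{i,s}p(i,s)^2 .
\end{equation}
The first inequality follows from the second and fourth sums in~\eqref{eq:identity}. The second holds because $u-\theta_s\ge u-p(i,\succ s)$ on the interval where $s_i(u)=s$. Hence $\Delta>0$.
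\end{proof}

\subsection{Lotteries with \texorpdfstring{$K$}{K} Equally Likely Outcomes}

For $K\ge1$ and $0\le k\le K$, define
\[
\mu_k=\prod_{l=1}^{k}\frac{(K-l)^2}{(K-l)^2+l},\qquad\qquad \delta_K=\frac1K\sum_{k=0}^{K-1}\mu_k .
\]
Thus $1=\mu_0>\mu_1>\dots>\mu_K=0$.

\begin{theorem}\label{thm:K}
Let $K\ge1$.
\begin{enumerate}
\item[(a)] If $p$ is the average of $K$ non-wasteful matchings and $q\sd p$, then $|q|\le|p|/\delta_K$.
\item[(b)] There are a market $I_K$ without priorities and $K$ tie-breaking orders with the following properties. Each of the $K$ DA outcomes is Pareto-efficient and places exactly $\delta_Kn$ students. Their average $p$ satisfies $p\le q$ entrywise for an ex-post stable $q$ that places all $n$ students. Every output of PIRMES on $p$ places all students.
\item[(c)] We have $(1-1/K)/\delta\le1/\delta_K<1/\delta$. In particular, the constant in Theorem~\ref{thm:upper} is best possible.
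\end{enumerate}
\end{theorem}
\begin{proof}
\emph{(a)} We use discrete prices. Define $x_1=1$ and
\begin{equation}\label{eq:rec}
(j^2-j+K)\,x_j=K+(j-1)^2x_{j-1}\qquad(2\le j\le K).
\end{equation}
The affine map $x_{j-1}\mapsto x_j$ has slope in $[0,1)$ and fixed point $K/(K+j-1)$. By induction, $K/(K+j-1)\le x_j\le x_{j-1}\le1$. Rearranging~\eqref{eq:rec} also gives
\[
(j-1)\big(jx_j-(j-1)x_{j-1}\big)=K(1-x_j)\ge0 .
\]
Put $\psi_k=x_{K-k}$ for $0\le k<K$, $\psi_K=1$, and $\varphi_k=(1-k/K)\psi_k$. We have shown that $\psi_k$ is nondecreasing in $k$ and that $\varphi_k\ge0$ is nonincreasing.

Let $G_k=(K-k)\varphi_k$. For $0\le k<K$, the definition of $x_{K-k}$ can be written in either of the forms
\[
G_k=\frac{(K-k)^2}{(K-k)^2+k}\,(1+G_{k+1}),\qquad\qquad \psi_k-\varphi_k=1+G_{k+1}-G_k .
\]
As $G_K=0$, the first form gives $G_0=\sum_{k<K}\mu_k$, so $\varphi_0=\delta_K$. If $a\in[0,1]$ is a multiple of $1/K$, the second form gives
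\[
\frac1K\sum_{k<Ka}(\psi_k-\varphi_k)=a-\delta_K+(1-a)\varphi_{Ka}.
\]

All $a_i$ and $\theta_s$ are multiples of $1/K$. Lemma~\ref{lem:quant} therefore gives $\theta_i(u)\le\lfloor Ku\rfloor/K$ and $\theta'_i(u)\le\min\{\lfloor Ku\rfloor/K,a_i\}$. Applying~\eqref{eq:count} to a function with value $\psi_k$ at $k/K$, we obtain
\begin{align*}
0&\le\sum_i\Big[\frac1K\sum_{k<Ka_i}(\psi_k-\varphi_k)-(b_i-a_i)\varphi_{Ka_i}\Big]\\
&=\sum_i\big[a_i-\delta_K+(1-b_i)\varphi_{Ka_i}\big]\ \le\ |p|-\delta_K|q| .
\end{align*}

\emph{(b)} We call the elements of $[K]=\{1,\dots,K\}$ \emph{draws}. A school will be named after the set of draws in which it is empty. Choose an integer $L\ge1$ such that all $L\mu_k$ are integers. For a permutation $\pi$ of $[K]$, write $\pi[k]=\{\pi(1),\dots,\pi(k)\}$. The market $I_K$ is as follows.
\begin{itemize}
\item For each $T\subsetneq[K]$ there is a school $s_T$. If $|T|=k$, its capacity is $c_k=k!\,(K-k-1)!\,L\mu_k$.
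\item For each permutation $\pi$ and each \emph{depth} $d\in[K]$ there are $L(\mu_{d-1}-\mu_d)$ students of type $(\pi,d)$. Their list is
\[
s_{\pi[0]}\succ s_{\pi[1]}\succ\dots\succ s_{\pi[\min\{d,K-1\}]} .
\]
\end{itemize}
For each $\pi$, exactly $L\mu_k$ students have depth greater than $k$. In particular, $n=K!\,L$.

In draw $\omega$, the \emph{level} of a student of type $(\pi,d)$ is the number $k$ with $\pi(k+1)=\omega$. The matching $M_\omega$ gives her $s_{\pi[k]}$ if $k<d$, and leaves her unplaced otherwise. If $\omega\in T$, then $s_T$ is empty in $M_\omega$. If $\omega\notin T$ and $|T|=k$, then $k!\,(K-k-1)!$ permutations satisfy $\pi[k]=T$ and $\pi(k+1)=\omega$. So $s_T$ is exactly full, and its students have level $k$ and depth greater than $k$. The size of $M_\omega$ is $\sum_{k<K}(K-1)!\,L\mu_k=\delta_Kn$.

Order the students by increasing level, and within a level by decreasing depth. Every school that a student prefers to her assignment is filled in $M_\omega$ by students who precede her. Hence serial dictatorship with this order returns $M_\omega$, which is therefore a Pareto-efficient DA outcome.

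Under $p=\frac1K\sum_\omega M_\omega$, a student of type $(\pi,d)$ gets each of her first $d$ schools with probability $1/K$. To obtain $q$, give each student with $d<K$ the remaining probability $(K-d)/K$ at her last school $s_{\pi[d]}$. Since $\mu_{k-1}-\mu_k=k\mu_k/(K-k)^2$ for $1\le k<K$, a school with $|T|=k\ge1$ receives the additional mass
\[
k!\,(K-k)!\,L(\mu_{k-1}-\mu_k)\,\frac{K-k}{K}=\frac kK\,c_k .
\]
This is exactly its unused capacity under $p$. Thus $q$ is a random matching that places every student and fills every school. Each matching in a decomposition of $q$ fills every school, and so is weakly stable.

Finally, $s_T$ has rank $|T|+1<|S|+1$ for everyone who lists it. The expected total rank thus depends only on the expected loads of the schools, and decreases strictly in each of them. So every output of PIRMES fills all schools, and places all students.

\emph{(c)} The strict inequality follows from (b) and Theorem~\ref{thm:upper}. For the other inequality, apply~\eqref{eq:identity} to the seat market of $I_K$. The first and fourth sums vanish. Every seat of $s_T$ has vacancy probability $|T|/K$. Hence $\theta_i(u)=\theta'_i(u)=\lfloor Ku\rfloor/K$ for $u<a_i$, and $\theta'_i(u)=a_i$ for $u\ge a_i$. By~\eqref{eq:slopes},
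\[
(\delta_K-\delta)\,n=\Delta\le2\sum_i\int_0^{a_i}\Big(u-\frac{\lfloor Ku\rfloor}{K}\Big)du=\frac{|p|}{K}=\frac{\delta_Kn}{K}.
\]
Rearranging gives the claim.
\end{proof}

The market $I_2$ with $L=2$ is that of Example~\ref{ex:basic}. Since every $M_\omega$ is Pareto-efficient, neither stable improvement cycles nor EADA changes the lottery in $I_K$.

\subsection{Top Trading Cycles with Uniform Tie-Breaking}

The orders in Theorem~\ref{thm:K} are tailored to the market. We now show that TTC produces the same waste from a uniform lottery.

\begin{theorem}\label{thm:ttc}
For every $\varepsilon>0$ there is a market with unit capacities, in which each school ranks all $n$ students in at most two priority classes, such that the following holds for TTC with uniform single or multiple tie-breaking. Every outcome is weakly stable and places at most $(\delta+\varepsilon)n$ students. Every output of PIRMES on the resulting random matching has size at least $(1-\varepsilon)n$.
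\end{theorem}

By Theorem~\ref{thm:upper}, the worst-case factor of TTC is therefore exactly $1/\delta$, the largest possible for an ex-post non-wasteful mechanism.

Start from any unit-capacity market $(N,S)$ with nonempty non-wasteful matchings $M_1,\dots,M_K$, where $K\ge2$. We put copies of its students and schools on a $K$-dimensional grid. One tie will select a draw $\omega$, and TTC will then sweep through the grid in direction $\omega$, reproducing $M_\omega$. Let $R\ge2$ be an integer. Constants in $O(\cdot)$ may depend on the starting market and on $K$, but not on $R$.

\paragraph{Main students and schools}
For a listed pair $(i,s)$, let $v(i,s)\in\{0,1\}^K$ have a zero in coordinate $\omega$ exactly when $M_\omega(i)=s$. There is a main student $(i,t)$ for each $i\in N$ and $t\in\{1,\dots,R\}^K$. There is a main school $(s,t)$ for each $s\in S$ and $t\in\{0,\dots,R+1\}^K$. The list of $(i,t)$ is the list of $i$, with each $s$ replaced by $(s,t-v(i,s))$.

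\paragraph{Paths}
Fix $\omega$, and let $w^\omega\in\{0,1\}^K$ have its only zero in coordinate $\omega$. Consider the digraph whose vertices are all copies of the students and schools matched in $M_\omega$, with arcs
\[
(s,\,t+w^\omega)\ \to\ (i,t)\ \to\ (s,\,t-v(i,s))\qquad\text{for } s=M_\omega(i),\ t\in\{1,\dots,R\}^K .
\]
Each student has one incoming and one outgoing arc, and each school has at most one of each. The coordinate sum never increases along an arc, and it decreases along arcs that enter students. So the digraph is a disjoint union of paths that begin and end at schools, where a path may be a single school.

Coordinate $\omega$ is constant along a path, and we call it the \emph{height} of the path. Number the paths $P^\omega_1,\dots,P^\omega_{r_\omega}$ in order of nondecreasing height. Every school of the digraph with $t\in\{1,\dots,R-1\}^K$ has an incoming arc, so
\[
1\le r_\omega\le|S|\big((R+2)^K-(R-1)^K\big)=O(R^{K-1}).
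\]

\paragraph{Auxiliary students and schools}
Add one school $z$, and let $P_0^\omega$ consist of $z$ alone, for every $\omega$. For each $\omega$ and $0\le j\le r_\omega$, add a school $g_j^\omega$ and students $h_j^\omega,y_j^\omega$ with the following lists.
\begin{center}
\begin{tabular}{rll}
$y_j^\omega:$ & $g_j^\omega$ & $(0\le j\le r_\omega)$\\[2pt]
$h_0^\omega:$ & $z\succ g^\omega_{r_\omega}$ &\\[2pt]
$h_j^\omega:$ & $g^\omega_{j-1}\succ{}$ the first school of $P^\omega_j$ & $(1\le j\le r_\omega)$
\end{tabular}
\end{center}
There are $O(R^{K-1})$ auxiliary students. They close each path into a cycle
\[
\Gamma^\omega_j:\qquad h_j^\omega\to P_j^\omega\to y_j^\omega\to g_j^\omega\to h_j^\omega .
\]

\paragraph{Priorities}
All capacities are one. A student is an \emph{owner} of a school if she immediately follows it on some cycle $\Gamma^\omega_j$. At each school the owners form the high priority class, and all other students form the low class. The owners of $z$ are $y_0^1,\dots,y_0^K$.

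No student lists a school that she owns. For auxiliary students this is immediate from the lists. A main student $(i,t)$ owns only schools with a larger coordinate sum than $t$, and she lists none of these. Thus each school is indifferent among its applicants, and weak stability is the same as non-wastefulness.

\begin{lemma}\label{lem:sim}
Take any tie-breaking in which $y_0^\omega$ is first at $z$. If $M_\omega(i)=s$, TTC gives $(i,t)$ the school $(s,t-v(i,s))$. If $i$ is unplaced in $M_\omega$, TTC leaves $(i,t)$ unplaced. A main school $(s,t)$ is filled if and only if $s$ is filled in $M_\omega$.
\end{lemma}
\begin{proof}
We describe one execution of TTC. Initially $\Gamma_0^\omega$ is a cycle of pointers, and we clear it. Now $z$ is gone, so for each $\nu\ne\omega$ the pointers form the cycle
\[
h_0^\nu\to g^\nu_{r_\nu}\to h^\nu_{r_\nu}\to g^\nu_{r_\nu-1}\to\dots\to h_1^\nu\to g_0^\nu\to h_0^\nu .
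\]
We clear these cycles. All students $y_j^\nu$ with $\nu\ne\omega$ then leave unplaced.

We continue in phases $\ell=0,1,\dots,R+1$. In phase $\ell$ we first remove the students $(i,t)$ with $t_\omega=\ell$ for which $i$ is unplaced in $M_\omega$. We then clear the cycles $\Gamma_j^\omega$, $j\ge1$, whose paths have height $\ell$, in order of increasing $j$. After this phase, all main students with $t_\omega\le\ell$ are gone. We check by induction that TTC permits these operations.

Consider a student $(i,t)$ with $t_\omega=\ell$ and a school $s\succ_iM_\omega(i)$. Since $M_\omega$ is non-wasteful, $s$ is filled in $M_\omega$. Since $v(i,s)_\omega=1$, the copy of $s$ that she lists lies on a path of height $\ell-1$, and is gone. So she has exhausted her list if $i$ is unplaced in $M_\omega$. Otherwise she points to her successor on her path.

Next, consider a main school on a path $P_j^\omega$ of height $\ell$. An owner that follows it on a cycle of another draw $\nu$ is either an auxiliary student of draw $\nu$, or a main student whose coordinate $\omega$ is $\ell-w^\nu_\omega=\ell-1$. All these students are gone. So the school points to its only remaining owner, its successor on $\Gamma^\omega_j$.

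Finally, $y_j^\omega$ points to $g_j^\omega$, which points to its only owner $h_j^\omega$. The school $g^\omega_{j-1}$ left with $\Gamma^\omega_{j-1}$, so $h_j^\omega$ points to the first school of $P_j^\omega$. Thus $\Gamma_j^\omega$ can be cleared.

After the last phase no student remains, and the filled main schools are exactly those on the paths of draw $\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ttc}]
Choose $K\ge2$ with $\delta_K<\delta+\varepsilon$. Apply the construction to the seat market of $I_K$, which has $n_0$ students, say. By Theorem~\ref{thm:K} and Lemma~\ref{lem:seats}, the average $p$ of $M_1,\dots,M_K$ in this market satisfies $p\le q$ entrywise for some $q$ that places everyone.

The new market has $n=R^Kn_0+O(R^{K-1})$ students. Every TTC outcome is non-wasteful and hence weakly stable. By Lemma~\ref{lem:sim}, it places at most $\delta_KR^Kn_0+O(R^{K-1})$ students, which is less than $(\delta+\varepsilon)n$ for large $R$.

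Let $\hat p$ be the random matching of TTC. Each $y_0^\omega$ is first at $z$ with probability $1/K$. So under $\hat p$, student $(i,t)$ gets $(s,t-v(i,s))$ with probability $p(i,s)$, and each copy of $s$ is filled with probability $\sum_ip(i,s)$. Add $q(i,s)-p(i,s)$ to each such student-school pair. A copy of $s$ is listed by at most one copy of each $i$, so its load becomes at most $q(s)\le1$. The result is a random matching that is at least $\hat p$ entrywise and places every main student.

Decompose it into matchings. In each of them, repeatedly move a student to an empty school that she prefers, until no such move is left. This yields an ex-post stable $\hat q\sd\hat p$ that places every main student.

Let $\hat m\ge R^K$ be the number of schools. All lists have length $O(1)$, so the expected total rank of $\hat q$ is at most $O(R^K)+(\hat m+1)\,O(R^{K-1})$. The same bound holds for any output of PIRMES. Each unplaced student contributes $\hat m+1$ to the total rank, so this output leaves $O(R^{K-1})$ students unplaced in expectation. This is at most $\varepsilon n$ for large $R$.
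\end{proof}

\subsection{Deferred Acceptance with Independent Lotteries}

In the last construction, one tie decides the occupancy of a constant fraction of all seats. Under DA, adding a student fills at most one more seat, and this keeps DA away from the bound. Call a tie-breaking lottery \emph{independent} if each student draws a vector of lottery numbers, one for each school, independently of the other students. Equal numbers are ordered in a fixed way. This includes uniform single and multiple tie-breaking.

\begin{theorem}\label{thm:da}
Let $p$ be the exact random matching of DA under an independent lottery, in any market. If $q\sd p$, then $|q|\le(1-10^{-5})\,|p|/\delta$. On the other hand, with uniform single tie-breaking and no priorities, $|q|/|p|$ can be arbitrarily close to $8/7$ for an ex-post stable $q\sd p$.
\end{theorem}

We have not optimized these constants. The upper bound carries over to stable improvement cycles and EADA under the same lottery, since their random matchings dominate that of DA.

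\subsection{Markets with Few Schools}

The market $I_K$ has $2^K-1$ schools and comes within $O(1/K)$ of the limit. No construction avoids this exponential growth. Let $\rho(m)$ be the supremum of $|q|/|p|$ over all markets with at most $m$ schools of arbitrary capacities, all ex-post non-wasteful $p$, and all $q\sd p$.

\begin{theorem}\label{thm:m}
For every $m\ge3$,
\[
\frac1\delta\Big(1-\frac1{\lfloor\log_2(m+1)\rfloor}\Big)\ \le\ \rho(m)\ \le\ \frac1\delta\Big(1-\frac{10^{-5}}{\ln m}\Big).
\]
The lower bound holds even if $p$ and $q$ must be ex-post stable.
\end{theorem}

\section{Conclusions}

Stochastic dominance alone limits the gain in placements over an ex-post non-wasteful lottery to a factor of $1/\delta$. PIRMES approaches this limit while keeping ex-post stability. In the worst case, about $40\%$ of all students are left without a school by a lottery whose every outcome is stable and Pareto-efficient, although they could be placed at no cost to anyone. These are worst-case statements, and the gains observed in Ghent are far smaller.

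\paragraph{Future Directions}
The main open question is the exact factor for DA with uniform tie-breaking. It is open even for RSD, where it lies between $8/7$ and $e/(e-1)$. Our TTC markets use priorities at schools that the student does not list, and we do not know the factor for the variant in which schools point only to their applicants. It would also be useful to find the exact factor when lists have bounded length and capacities are arbitrary.

\begin{thebibliography}{99}
\small
\bibitem{AS} A.~Abdulkadiro\u{g}lu and T.~S\"onmez. School choice: A mechanism design approach. \emph{American Economic Review}, 93(3), 2003.
\bibitem{AHK} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: A meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.
\bibitem{ABCD} H.~Aziz, P.~Bir\'o, G.~Cs\'aji, and T.~Demeulemeester. Smart lotteries in school choice: Ex-ante Pareto-improvement with ex-post stability. arXiv:2602.10679, 2026.
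\bibitem{AK} H.~Aziz and B.~Klaus. Random matching under priorities: Stability and no envy concepts. \emph{Social Choice and Welfare}, 53, 2019.
\bibitem{BE} C.~Basteck and L.~Ehlers. Strategy-proof and minimally wasteful random assignment. arXiv:2608.27261, 2026.
\bibitem{BCK} A.~Bhalgat, D.~Chakrabarty, and S.~Khanna. Social welfare in one-sided matching markets without money. arXiv:1104.2964, 2011.
\bibitem{BM01} A.~Bogomolnaia and H.~Moulin. A new solution to the random assignment problem. \emph{Journal of Economic Theory}, 100(2), 2001.
\bibitem{BM15} A.~Bogomolnaia and H.~Moulin. Size versus fairness in the assignment problem. \emph{Games and Economic Behavior}, 90, 2015.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CT} Y.-K.~Che and O.~Tercieux. Top trading cycles in large markets: The asymptotic irrelevance of priorities. arXiv:2607.10819, 2026.
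\bibitem{CP} G.~Cs\'aji and B.~Pej\'o. Improving random serial dictatorship through correlated lotteries. arXiv:2612.20677, 2026.
\bibitem{DJK} N.~Devanur, K.~Jain, and R.~Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In \emph{SODA}, 2013.
\bibitem{Erdil} A.~Erdil. Strategy-proof stochastic assignment. \emph{Journal of Economic Theory}, 151, 2014.
\bibitem{EE} A.~Erdil and H.~Ergin. What's the matter with tie-breaking? Improving efficiency in school choice. \emph{American Economic Review}, 98(3), 2008.
\bibitem{GS} D.~Gale and L.~Shapley. College admissions and the stability of marriage. \emph{American Mathematical Monthly}, 69(1), 1962.
\bibitem{Kesten} O.~Kesten. School choice with consent. \emph{Quarterly Journal of Economics}, 125(3), 2010.
\bibitem{KMRZ} P.~Krysta, D.~Manlove, B.~Rastegari, and J.~Zhang. Size versus truthfulness in the house allocation problem. In \emph{EC}, 2014.
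\bibitem{Martini} G.~Martini. Strategy-proof and fair assignment is wasteful. \emph{Games and Economic Behavior}, 98, 2016.
\bibitem{MW} D.~McVitie and L.~Wilson. The stable marriage problem. \emph{Communications of the ACM}, 14(7), 1971.
\bibitem{Okumura} Y.~Okumura. A simple method for school choice lotteries. arXiv:2605.06721, 2026.
\bibitem{PS} P.~Pathak and J.~Sethuraman. Lotteries in student assignment: An equivalence result. \emph{Theoretical Economics}, 6(1), 2011.
\bibitem{RRV} A.~Roth, U.~Rothblum, and J.~Vande Vate. Stable matchings, optimal assignments, and linear programming. \emph{Mathematics of Operations Research}, 18(4), 1993.
\bibitem{RS} A.~Roth and M.~Sotomayor. \emph{Two-Sided Matching}. Cambridge University Press, 1990.
\end{thebibliography}

\appendix
\section{Missing Proofs from Section~\ref{sec:theory}}\label{app:proofs}

Both upper bounds work in the seat market. They use the quantities $\Delta,C,D_i,D$ and the inequalities~\eqref{eq:slack} from the proof of Theorem~\ref{thm:upper}.

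\subsection*{Proof of Theorem~\ref{thm:da}}

We use the Efron--Stein inequality in the following form~\cite[Theorem~3.1]{BLM}. If $X$ is a bounded function of independent random variables $\xi_1,\dots,\xi_n$, and each $X^{(j)}$ is a bounded function of the variables other than $\xi_j$, then $\Var X\le\sum_j\E\big[(X-X^{(j)})^2\big]$.

\begin{proof}
Let $N'=\{i:a_i\ge1/2\}$ and $n'=|N'|$. For $i\in N'$, let $S_i=\{s_i(u):0\le u<1/2\}$ and
\[
X_i=\sum_{s\in S_i}\sqrt{p(i,s)}\ \mathbf 1[s\text{ is empty}].
\]
The seats of a school are filled in order, so $X_i$ is a function of the schools' loads. Let $X_i^{(j)}$ be the same function of the loads when DA is run without student $j$.

The outcome of DA does not depend on the order of proposals~\cite{MW}, so we may let $j$ enter last. She starts a single chain of rejections, which ends when a student takes an empty seat or exhausts her list. Thus at most one seat $s$ changes its occupancy, and none does if $j$ ends up unplaced. Since $\sum_ip(i,s)\le1$, we get
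\[
\sum_{i\in N'}\big(X_i-X_i^{(j)}\big)^2\le\mathbf 1[j\text{ is placed}].
\]
The Efron--Stein inequality now gives $\sum_{i\in N'}\Var X_i\le|p|$.

If $X_i>0$, then $i$ has a better seat than the worst seat of $S_i$. This has probability less than $1/2$. By Cauchy--Schwarz, $(\E X_i)^2\le\frac12\E[X_i^2]$, and so $(\E X_i)^2\le\Var X_i$. Consider the following sums over all $i\in N'$ and $s\in S_i$:
\[
\alpha=\sum p(i,s)\,\theta_s,\qquad \beta=\sum\sqrt{p(i,s)}\,\theta_s,\qquad \gamma=\sum p(i,s)^2\,\theta_s .
\]
We have $\beta=\sum_{i\in N'}\E X_i$, so $\beta^2\le n'|p|$. As $\theta_s\le1/2$ for $s\in S_i$, \eqref{eq:slack} gives $\gamma\le D$. Also, $\alpha\ge\sum_{i\in N'}\int_0^{1/2}\theta_i(u)\,du\ge n'/8-D$. H\"older's inequality gives $\alpha^3\le\beta^2\gamma$, and hence
\begin{equation}\label{eq:holder}
(n'/8-D)^3\le n'\,|p|\,D .
\end{equation}

Suppose that $\Delta<10^{-5}|p|$, so that $C+D<6\cdot10^{-5}|p|$. For each student,
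\[
a_i\le\min\{a_i,\tfrac12\}+\tfrac12\mathbf 1[i\in N']\le\tfrac12b_i+(1-b_i)a_i+\tfrac12\mathbf 1[i\in N'].
\]
Summing, and using $|q|\le1.677|p|$ from Theorem~\ref{thm:upper}, we get $n'\ge2|p|-|q|-2C\ge0.32|p|$. Then $n'/8-D\ge0.124\,n'$, and~\eqref{eq:holder} yields $D\ge0.124^3\cdot0.32^2\,|p|>10^{-4}|p|$. This is a contradiction. So $\Delta\ge10^{-5}|p|$, which is the upper bound.

For the lower bound, extend Example~\ref{ex:basic} to $k$ pairs of students. Pair $j$ lists $s_0\succ s_j$, where $s_0$ has $k$ seats and $s_j$ has one. Under a uniform order, each student gets $s_0$ with probability $1/2$. School $s_j$ is empty exactly when both members of pair $j$ are among the first $k$ students. This has probability $(k-1)/(4k-2)$, so $|p|/k\to7/4$. Let $q$ toss a fair coin to send one member of each pair to $s_0$ and the other to her second choice. Then $q$ is ex-post stable, $q\sd p$, and $|q|=2k$.
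\end{proof}

\subsection*{Proof of Theorem~\ref{thm:m}}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:K} with $K=\lfloor\log_2(m+1)\rfloor$. For the upper bound, add unlisted schools so that the original market has exactly $m$ schools.

Partition $\Omega=[0,1)$ into intervals of lengths $\lambda_l$, and let a point $\omega$ of the $l$-th interval select $M_l$. We write $|B|$ for the measure of $B\subseteq\Omega$. Let $E_s\subseteq\Omega$ be the set on which seat $s$ is empty, so that $|E_s|=\theta_s$.

For each student $i$, rearrange the intervals from her best outcome to her worst. This defines a measure-preserving bijection $U_i:\Omega\to[0,1)$ such that she holds $s_i(U_i(\omega))$ whenever $U_i(\omega)<a_i$. Let $B_i(u)=\{\omega:U_i(\omega)<u\}$. By non-wastefulness,
\begin{equation}\label{eq:nested}
E_s\subseteq B_i(u)\quad\text{and}\quad|B_i(u)\setminus E_s|=u-\theta_s\qquad\text{for } s=s_i(u).
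\end{equation}
For each original school $j$, rearrange the intervals by increasing load of $j$, and let $H_j\subseteq\Omega$ be the set that makes up the first half. Then $|H_j|=1/2$, and $E_s\subseteq H_j$ for each seat $s$ of $j$ with $\theta_s\le1/2$.

Let $\eta=1/128$ and $\kappa=128\ln m$. Define
\[
F(B)=-\frac1\kappa\ln\Big(\frac1m\sum_{j=1}^me^{-\kappa|B\setminus H_j|}\Big),\qquad
W_j(B)=\frac{e^{-\kappa|B\setminus H_j|}}{\sum_{j'}e^{-\kappa|B\setminus H_{j'}|}} .
\]
Note that $F(B)\le\eta+|B\setminus H_j|$ for every $j$. The function $f_i(u)=F(B_i(u))$ is continuous, $f_i(0)=0$, and at all but finitely many points
\[
f_i'(u)=\sum_jW_j(B_i(u))\,\mathbf 1[U_i^{-1}(u)\notin H_j]\ \in[0,1].
\]
Put $t_i=\min\{a_i,1/2\}$. We bound $\sum_if_i(t_i)$ from both sides.

\emph{Upper estimate.} Suppose that $t_i>0$, and let $\theta^*=\max_{u<t_i}\theta_i(u)$. This value is attained by a seat $s$ of some school $j$, and $E_s\subseteq B_i(t_i)\cap H_j$. Also, $D_i\ge\int_{\theta^*}^{t_i}(u-\theta^*)\,du=(t_i-\theta^*)^2/2$. Hence
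\[
f_i(t_i)\le\eta+t_i-\theta^*\le\eta+\sqrt{2D_i}\le2\eta+\frac{D_i}{2\eta}.
\]
The final bound also holds if $t_i=0$, and we always have $f_i(t_i)\le a_i$. Combine these two bounds with weights $b_i$ and $1-b_i$, and use $|q|\le2|p|$. This gives
\begin{equation}\label{eq:up}
\sum_if_i(t_i)\le2\eta|q|+\frac D{2\eta}+C\le\frac{|p|}{32}+64D+C .
\end{equation}

\emph{Lower estimate.} Let $u<a_i$, $s=s_i(u)$ and $\omega=U_i^{-1}(u)$. We claim that, wherever the derivative exists,
\begin{equation}\label{eq:point}
\mathbf 1[u<\tfrac12]\,f_i'(u)\ \ge\ \mathbf 1[\theta_s\le\tfrac14]\sum_jW_j(E_s)\,\mathbf 1[\omega\notin H_j]-\kappa(u-\theta_s).
\end{equation}
The right side is nonpositive if $\theta_s>1/4$. It is also nonpositive if $\theta_s\le1/4$ and $u\ge1/2$, because $\kappa\ge4$. In the remaining case, \eqref{eq:nested} gives $W_j(B_i(u))\ge e^{-\kappa(u-\theta_s)}W_j(E_s)$. The claim follows, since $e^{-y}x\ge x-y$ for $x\in[0,1]$ and $y\ge0$.

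Integrate~\eqref{eq:point} over $u\in[0,a_i)$ and sum over $i$. At each $\omega$, the placed students correspond bijectively to the seats $s$ with $\omega\notin E_s$. Therefore
\[
\sum_if_i(t_i)\ge\sum_{s:\,\theta_s\le1/4}\ \sum_jW_j(E_s)\,|\Omega\setminus(E_s\cup H_j)|-\kappa D\ \ge\ \frac14\,\#\{s:\theta_s\le\tfrac14\}-\kappa D .
\]
By Lemma~\ref{lem:quant}, student $i$ holds a seat with $\theta_s\le1/4$ with probability at least $\min\{a_i,1/4\}\ge a_i/4$. So there are at least $|p|/4$ such seats, and $\sum_if_i(t_i)\ge|p|/16-\kappa D$.

Together with~\eqref{eq:up} and~\eqref{eq:slack}, this gives
\[
\frac{|p|}{32}\le C+(\kappa+64)D\le12\kappa\Delta .
\]
Hence $\Delta\ge|p|/(49152\ln m)\ge10^{-5}|p|/\ln m$, as required.
\end{proof}

\end{document}
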